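\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{problem}[theorem]{Problem}
\newproof{proof}{Proof}

\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\operatorname{supCN}}
\newcommand{\supcCN}{\operatorname{supcCN}}
\newcommand{\tin}{\mathsf{in}}
\newcommand{\tout}{\mathsf{out}}
\newcommand{\f}[1]{\,\mathsf{#1}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{frontmatter}

\title{Exact Conditions and Round Bounds for Distributed Coordination Control Synthesis\\ with Observable Coordinator Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study when the supremal conditionally controllable and conditionally normal sublanguage of relaxed coordination control can be obtained by local syntheses and exchanges of projections. Komenda, Masopust, and van Schuppen gave a sufficient condition for one round to be enough. For regular, conditionally decomposable specifications and observable coordinator events, we give a necessary and sufficient condition for finitely many rounds to be enough. No prefix-closedness, nonconflictingness, or observer property is assumed. In terms of the size of the local generators, checking the condition is EXPTIME-complete under full observation and 2EXPTIME-complete if private events may be unobservable. When the number of rounds is finite, it is doubly, respectively triply, exponential in the worst case. If coordinator events may be unobservable, finiteness is undecidable.
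\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns the synthesis of supervisors for modular discrete-event systems in the setting of Ramadge and Wonham~\cite{RW}. Such a system is a synchronous product of finite automata. The product is usually too large to construct, so one wants to work with each component separately and to pass on only information about the events on which the components cooperate.

In the relaxed coordination control framework of Komenda, Masopust, and van Schuppen~\cite{KMS}, these events form a coordinator alphabet $\Sigma_k$. The optimal solution is the supremal conditionally controllable and conditionally normal sublanguage $\supcCN$ of the specification. The main constructive result of that paper, \cite[Theorem~13]{KMS}, says that one local synthesis per component yields $\supcCN$ under two hypotheses: the local results are nonconflicting, and the intersection of their projections to $\Sigma_k$ is controllable and normal. If the second hypothesis fails, \cite[Theorem~16]{KMS} adds a supervisor over $\Sigma_k$ and obtains a solution whose supremality is not claimed. The sequel~\cite{KMS16} keeps the sufficient condition and leaves supremality of that solution open. Sufficient conditions for a single local synthesis in related architectures are given in~\cite{KMS14,KM23}.

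If one synthesis is not enough, the components can exchange their projections and synthesize again. This idea is not new; it also underlies the contract negotiation of Mainhardt and Schmuck~\cite{MS}. Iterations of supremal-sublanguage operators terminate in some settings~\cite{Moor} and fail to terminate in others~\cite{Badouel}. Let $\rho$ be the number of rounds needed to reach $\supcCN$. The theorem of~\cite{KMS} is a sufficient condition for $\rho=1$.

We replace it by an exact condition for $\rho<\infty$, for any number of components, assuming that the coordinator events are observable. The condition is that a given player wins a finite parity game built from the local generators (Theorem~\ref{thm:main}). It is necessary for every schedule of local syntheses and exchanges (Proposition~\ref{prop:rounds}). Together with the lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:undec}, this gives the following picture, where $n$ is the size of the local generators.
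\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
Observable events & Deciding $\rho<\infty$ & Worst-case finite $\rho$\\
\hline
all & EXPTIME-complete & $2^{2^{n^{\Theta(1)}}}$\\
at least $\Sigma_k$ & 2EXPTIME-complete & $2^{2^{2^{n^{\Theta(1)}}}}$\\
arbitrary & undecidable & no computable bound\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for two components and prefix-closed specifications. For observable coordinator events we also show that the exponential cost of projections does not accumulate: for a fixed instance, the languages exchanged in round $r$ have generators of size polynomial in $r$ (Theorem~\ref{thm:size}).

Our methods come from the theory of boundedness of fixed points. Blumensath, Otto, and Weyer~\cite{BOW} reduce boundedness of monadic fixed points over trees to a problem about distance automata, which offers another route to bare decidability; see~\cite{BCCV} for complexity bounds for guarded logics. Our proof is direct, in order to obtain the exact complexity. It summarizes paths in subtrees as is done for two-way tree automata~\cite{Vardi,BCKPV}, and it adapts Boja\'nczyk's limitedness game~\cite{Boj}, which builds on~\cite{CoL}. The lower bounds use the classical encodings of computations from~\cite{MSt,CKS}. Doubly exponential play lengths are known for pushdown games~\cite{CH}.

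Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:synth} defines the distributed computation. Section~\ref{sec:main} contains the main results and an example, and Section~\ref{sec:concl} concludes. The known results that we use are stated in the appendix.

\section{Preliminaries and definitions}\label{sec:prelim}
We use the standard notions of generator, natural projection, and synchronous product $\parallel$, see~\cite{CL}. Generators are finite and deterministic. The generated and marked languages of $G$ are $L(G)$ and $L_m(G)$. For a language $N$, the prefix closure is $\overline N$, and $t^{-1}N=\{v\mid tv\in N\}$.

\paragraph{Alphabets and projections}
There are $m\ge2$ components with alphabets $\Sigma_1,\dots,\Sigma_m$, whose union is $\Sigma$. The nonempty coordinator alphabet $\Sigma_k\subseteq\Sigma$ contains all shared events. Events outside $\Sigma_k$ are \emph{private}. We put $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ and write $P_k$ and $P_{i+k}$ for the projections to $\Sigma_k$ and $\Sigma_{i+k}$. The sets of uncontrollable and observable events are $\Sigma_u$ and $\Sigma_o$, and $Q$ is the projection to $\Sigma_o$.

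\paragraph{Controllability and normality}
Let $L$ be prefix-closed. We call $M\subseteq L$ \emph{admissible} for $L$ if it is controllable, $\overline M\Sigma_u\cap L\subseteq\overline M$, and normal, $Q^{-1}Q(\overline M)\cap L=\overline M$. Admissibility is preserved by unions, so every $M\subseteq L$ has a largest admissible sublanguage $\supCN(M,L)$. For regular $M$ and $L$ it is regular and computable~\cite{CL}.

\paragraph{Instances}
An \emph{instance} consists of the alphabets above and of generators $H_i$ over $\Sigma_{i+k}$, for $i=1,\dots,m$. They define the local plants $L_i=L(H_i)$, the local specifications $K_i=L_m(H_i)$, and the specification $K={\parallel_i}K_i$. The \emph{size} $n$ is the total number of states and events.

The setting of~\cite{KMS} is the case $L_i=L(G_i\parallel G_k)$ and $K_i=P_{i+k}(K)$, where $G_i$ are the components and $G_k$ is the coordinator. There, the equality $K={\parallel_i}P_{i+k}(K)$ is called \emph{conditional decomposability}. We call an instance \emph{standard} if it arises in this way with $m=2$, a prefix-closed $K$, and $G_k=P_k(G_1)\parallel P_k(G_2)$. Our upper bounds do not require instances to be standard, whereas our lower bounds hold for standard ones.

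\paragraph{The supremal sublanguage}
Following~\cite{KMS}, a language $M\subseteq K$ is \emph{conditionally controllable and conditionally normal} if $P_{i+k}(M)$ is admissible for $L_i$ for every $i$. The union $\supcCN$ of all such $M$ has the same property. The definition does not require the projections to be nonconflicting, and we make no claim that they are.

\section{Coordination control synthesis in rounds}\label{sec:synth}
We first make precise which computations count as distributed.

\begin{definition}[Distributed computation]
A \emph{distributed computation} starts with $Y_i=K_i$, for $i=1,\dots,m$, and performs finitely many steps of two kinds, in any order. A \emph{local step} replaces some $Y_i$ by $\supCN(Y_i,L_i)$. An \emph{exchange step} composes $Y_i$ with $P_k(Y_j)$, simultaneously for some set of pairs $(i,j)$. The computation is \emph{successful} if it ends with ${\parallel_i}Y_i=\supcCN$.
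\end{definition}

\begin{problem}\label{problem}
Given an instance, decide whether it has a successful distributed computation.
\end{problem}

For $N\subseteq\Sigma_k^*$, define
\[
 \Phi_i(N)=\supCN(K_i\parallel N,\,L_i)
 \qquad\text{and}\qquad
 \Psi(N)=\bigcap_{i=1}^m P_k(\Phi_i(N)).
\]
These operators are monotone, and $\Psi(N)\subseteq P_k(\Phi_i(N))\subseteq N$.

\begin{algorithm}[Synthesis in rounds]\label{alg}
Put $N_0=\Sigma_k^*$. In round $r=1,2,\dots$, do the following.
\begin{enumerate}
\item Component $i$ computes $\Phi_i(N_{r-1})$ and sends its projection to $\Sigma_k$ to the coordinator.
\item The coordinator returns the intersection $N_r=\Psi(N_{r-1})$.
\item Stop if $\Phi_i(N_{r-1})\parallel N_r$ is admissible for $L_i$ for every $i$.
\end{enumerate}
\end{algorithm}

We regard $N_r$ as defined for all $r$, and put $M_r={\parallel_i}\Phi_i(N_{r-1})$ and $N_\infty=P_k(\supcCN)$. Let $\rho$ be the least $r\ge1$ with $M_r=\supcCN$, and let $\rho=\infty$ if there is none.

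\begin{proposition}\label{prop:rounds}
The following statements hold for every instance.
\begin{enumerate}
\item[(i)] $N_\infty$ is the greatest fixed point of $\Psi$, and $\supcCN={\parallel_i}\Phi_i(N_\infty)\subseteq M_r$ for all $r\ge1$.
\item[(ii)] Algorithm~\ref{alg} stops in round $\rho$ if $\rho<\infty$, and never otherwise.
\item[(iii)] $N_r=N_{r+1}$ if and only if $N_r=N_\infty$. Such an $r$ exists if and only if $\rho<\infty$, and the least one satisfies $r\le\rho\le r+1$.
\item[(iv)] A successful distributed computation exists if and only if $\rho<\infty$. The least possible number of exchange steps is then $\rho-1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The language $P_{i+k}(\supcCN)$ is an admissible sublanguage of $K_i\parallel N_\infty$, so it is contained in $\Phi_i(N_\infty)$. Hence $\supcCN\subseteq{\parallel_i}\Phi_i(N_\infty)$ and $N_\infty=\Psi(N_\infty)$. Now let $N$ be any fixed point. Then $P_k(\Phi_i(N))=N$ for all $i$. By Lemma~\ref{aux:proj}, the language $M={\parallel_i}\Phi_i(N)\subseteq K$ satisfies $P_{i+k}(M)=\Phi_i(N)$ and $P_k(M)=N$. Thus $M\subseteq\supcCN$ and $N\subseteq N_\infty$. Monotonicity gives $N_\infty\subseteq N_r$ and $\supcCN\subseteq M_r$.

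(ii) By Lemma~\ref{aux:proj}, the languages tested in round $r$ are the projections $P_{i+k}(M_r)$. They are all admissible if and only if $M_r=\supcCN$.

(iii) The first claim follows from (i). If $N_r=N_\infty$, then $M_{r+1}=\supcCN$. If $M_r=\supcCN$, then $N_r=P_k(M_r)=N_\infty$.

(iv) After $j$ exchange steps, $Y_i\supseteq\Phi_i(N_j)$ for all $i$. Indeed, this holds initially, local steps preserve it, and after a further exchange step $Y_i\supseteq\Phi_i(N_j)\parallel N_{j+1}\supseteq\Phi_i(N_{j+1})$. Success after $j$ exchange steps therefore implies $\rho\le j+1$. Conversely, $\Phi_i(N_j)\parallel N_{j+1}$ lies between $\Phi_i(N_{j+1})$ and $K_i\parallel N_{j+1}$, so a local step turns it into $\Phi_i(N_{j+1})$. Alternating local steps at all components with complete exchanges thus yields $M_\rho$ after $\rho-1$ exchange steps.
\qed\end{proof}

The proof of~\cite[Theorem~13]{KMS} shows that its hypotheses make the test of Algorithm~\ref{alg} succeed in the first round. Running the algorithm detects every finite value of $\rho$, but it does not detect that $\rho=\infty$.

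\section{Distributed computation of the supremal sublanguage}\label{sec:main}
Our main result solves Problem~\ref{problem} for observable coordinator events.

\begin{theorem}\label{thm:main}
Consider an instance of size $n$ with $\Sigma_k\subseteq\Sigma_o$. A successful distributed computation exists if and only if Refuter wins the finite parity game $\cG$ of Section~\ref{sec:cond}. Moreover:
\begin{enumerate}
\item[(i)] If $\Sigma_o=\Sigma$, the condition can be decided in time $2^{\poly(n)}$, and it implies $\rho\le2^{2^{\poly(n)}}$.
\item[(ii)] If private events may be unobservable, it can be decided in time $2^{2^{O(n)}}$, and it implies $\rho\le2^{2^{2^{O(n)}}}$.
\end{enumerate}
\end{theorem}

We assume $\Sigma_k\subseteq\Sigma_o$ throughout Sections~\ref{sec:est} and~\ref{sec:cond}.

\subsection{Supremal sublanguages and state estimates}\label{sec:est}
The \emph{estimate} of $w\in Q(L_i)$ is the set of states of $H_i$ reached by the words with observation $w$. Estimates are the states of the usual subset automaton. We write its transitions as $X\mapsto X\sigma$, and put $X\sigma=X$ for unobservable $\sigma$. An estimate is \emph{marked} if it contains a marked state. We take the state sets of different components to be disjoint, and let $e$ be the total number of estimates. Then $e\le n$ under full observation, and $e\le2^n$ always.

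A \emph{pair} $(X,t)$ consists of an estimate and a word $t\in\Sigma_k^*$. Its successor under an observable event $\sigma$ is $(X\sigma,tP_k(\sigma))$, if $X\sigma$ is defined. The \emph{initial pair} of a component consists of the estimate of $\eps$ and the word $\eps$. A \emph{triple over} $(X,t)$ is $(x,X,t)$ with $x\in X$. For each transition from $x$ to $x'$ under an event $\sigma$, it has the successor $(x',X\sigma,tP_k(\sigma))$.

\begin{definition}[Stable sets]
A set $W$ of pairs of component $i$ is \emph{$N$-stable} if every $(X,t)\in W$ satisfies:
\begin{enumerate}
\item[(a)] its successors under uncontrollable events are in $W$;
\item[(b)] it is reachable from the initial pair by a path in $W$;
\item[(c)] from each triple over it, a path of triples over pairs of $W$ leads to some $(x',X',t')$ with $x'$ marked and $t'\in N$.
\end{enumerate}
A union of $N$-stable sets is $N$-stable. The largest one is denoted by $W_i(N)$; it is monotone in $N$.
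\end{definition}

\begin{lemma}\label{lem:stable}
$P_k(\Phi_i(N))=\{t\in N\mid (X,t)\in W_i(N)\text{ for some marked estimate }X\}$.
\end{lemma}
\begin{proof}
Assign to $s\in L_i$ the pair formed by the estimate of $Q(s)$ and the word $P_k(s)$. This pair depends only on $Q(s)$, because $\Sigma_k\subseteq\Sigma_o$.

Let $M=\Phi_i(N)$, and let $W$ consist of the pairs of the words of $\overline M$. If $s\in\overline M$ has the pair $(X,t)$, then, by normality, every $x\in X$ is reached by a word of $\overline M$ with the same pair. Hence (a) follows from controllability, and (c) follows by extending that word to a word of $M\subseteq K_i\parallel N$. The prefixes of $s$ give (b). Thus $W\subseteq W_i(N)$, which proves the inclusion from left to right.

Conversely, let $C$ consist of the words of $L_i$ all of whose prefixes have their pairs in $W_i(N)$. This language is prefix-closed and normal, and by (a) it is controllable. By (c), it is the prefix closure of $C\cap(K_i\parallel N)$. The latter language is therefore contained in $\Phi_i(N)$. Let $t\in N$ and $(X,t)\in W_i(N)$ with $X$ marked. The path in (b) spells an observation $w$ with estimate $X$. A word with observation $w$ that reaches a marked state belongs to $C\cap(K_i\parallel N)$ and projects to $t$.
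\qed\end{proof}

Each round involves a projection, so the obvious bound on the size of $N_r$ is a tower of exponentials whose height grows with $r$. The actual growth is polynomial in $r$.

\begin{theorem}\label{thm:size}
If $\Sigma_k\subseteq\Sigma_o$, then for $r\ge1$ each of the languages $P_k(\Phi_i(N_{r-1}))$ and $N_r$ is marked by a generator with at most $(r+1)^e$ states.
\end{theorem}
\begin{proof}
Let $R_j(t)=\{X\mid (X,t)\in\bigcup_iW_i(N_j)\}$. The chain $R_0(t)\supseteq\dots\supseteq R_{r-1}(t)$ takes at most $(r+1)^e$ values. We show by induction that it determines the quotients by $t$ of the languages in question. The language $N_0$ has only one quotient.

Assume that $t^{-1}N_{r-1}=t'^{-1}N_{r-1}$ and $R_{r-1}(t)=R_{r-1}(t')$. Put $W=W_i(N_{r-1})$ and
\[
 W'=W\cup\{(X,t'v)\mid (X,tv)\in W\}.
\]
Conditions (a) and (c) hold for the added pairs, by replacing the prefix $t$ with $t'$. For (b), a path in $W$ from the initial pair to $(X,tv)$ passes through some $(X',t)$. Then $(X',t')\in W$, so this pair is reachable in $W$. The rest of the path, with $t$ replaced by $t'$, leads from it to $(X,t'v)$ in $W'$. Hence $W'$ is $N_{r-1}$-stable and equals $W$. By symmetry, $(X,tv)\in W$ if and only if $(X,t'v)\in W$. Lemma~\ref{lem:stable} shows that $t$ and $t'$ give the same quotient of each $P_k(\Phi_i(N_{r-1}))$, and hence of $N_r$.
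\qed\end{proof}

\subsection{A necessary and sufficient condition}\label{sec:cond}
We first express the number of rounds as a distance in a graph drawn on the tree $\Sigma_k^*$. We then estimate this distance by counting along single branches, and finally decide by a game whether the counts are bounded.

\paragraph{Witnesses}
The \emph{core vertices} are the pairs and triples of all components, together with a vertex $(\circ,t)$ for each $t\in\Sigma_k^*$. An \emph{option} at a vertex is a set of outgoing edges. Some edges are called \emph{pointers}. All edges have cost $0$ unless stated otherwise. The \emph{regular options} are as follows.
\begin{itemize}
\item At $(\circ,t)$: choose a marked estimate $X_i$ of each component $i$, and take edges to all $(X_i,t)$.
\item At $(X,t)$: take edges to all triples over it and to all its successors under uncontrollable events. Unless the pair is initial, add a pointer to one of its predecessors.
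\item At $(x,X,t)$: take an edge to $(X,t)$. Add either a pointer to one successor of the triple or, if $x$ is marked, an edge of cost $1$ to $(\circ,t)$.
\end{itemize}
An \emph{$N$-witness} is a set $V$ of core vertices, with a regular option chosen at each of them, such that the chosen edges of cost $0$ end in $V$, those of cost $1$ end in $\{\circ\}\times N$, and there is no infinite path of pointers. Let $V(N)$ consist of the pairs in $\bigcup_iW_i(N)$, the triples over them, and the vertices $(\circ,t)$ with $t\in\Psi(N)$. This set is monotone in $N$.

\begin{lemma}\label{lem:witness}
(i) If $t\in N$ and $(\circ,t)$ belongs to an $N$-witness, then $t\in\Psi(N)$. (ii) Options can be chosen so that $V(N)$ is an $N$-witness.
\end{lemma}
\begin{proof}
(i) The pairs of component $i$ in the witness form an $N$-stable set. Condition (a) is immediate. The pointer path from a pair is finite and can end only at the initial pair, which gives (b). The pointer path from a triple runs over pairs of the witness and ends at a triple with an edge of cost $1$, which gives (c). Now apply Lemma~\ref{lem:stable} to the estimates chosen at $(\circ,t)$.

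(ii) At $(\circ,t)$, choose estimates provided by Lemma~\ref{lem:stable}. At a noninitial pair, point to its predecessor on a shortest path as in (b). At a triple, point to its successor on a shortest path as in (c), or take the edge of cost $1$ if that path is empty. The lengths of these shortest paths decrease along pointers.
\qed\end{proof}

We add vertices $(\tin,t)$ and $(\tout,t)$ for all $t$. Every vertex is now of the form $(p,t)$, where $t$ is a node of the tree and $p$ belongs to a finite set $\cP$ of \emph{types}. Put $\nu=|\cP|+n$. Then $\nu=O(n)$ under full observation, and $\nu=2^{O(n)}$ always.

\begin{lemma}\label{lem:limit}
A complete deterministic automaton $\mathcal D$ for $N_\infty$ can be constructed in time $2^{\poly(\nu)}$.
\end{lemma}
\begin{proof}
Consider the game on core vertices in which the first player chooses a regular option and the second follows one of its edges. The first player loses if she has no option, or if only pointers are followed from some moment on. She wins from $(\circ,t)$ for $t\in N_\infty$ by using the witness $V(N_\infty)$, which contains $\{\circ\}\times N_\infty$. Conversely, let $N$ be the set of all $t$ such that she wins from $(\circ,t)$. A positional winning strategy (Lemma~\ref{aux:parity}) makes her winning region an $N$-witness. By Lemma~\ref{lem:witness}, $N=\Psi(N)$, and hence $N=N_\infty$.

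This is a B\"uchi game on a pushdown graph, with stack $t$ and the last letter on top. At $(\circ,t)$ we may let the second player choose $i$ before the first chooses $X_i$. The winner is unchanged, and the pushdown system then has size $\poly(\nu)$. Lemma~\ref{aux:push} gives an alternating automaton with $\poly(\nu)$ states for the reversal of $N_\infty$. The set of states from which it accepts the reversal of $ta$ is determined by $a$ and the corresponding set for $t$. These sets are the states of $\mathcal D$.
\qed\end{proof}

This construction uses all local models at once, and it does not tell whether the rounds ever reach $N_\infty$. We use it to recognize the words that the rounds have to remove.

\paragraph{Certificates}
We introduce further options. At $(\tin,t)$, one may take a pointer to some $(\tin,ta)$ with $a\in\Sigma_k$ or, if $t\notin N_\infty$, an edge to $(\circ,t)$. Every vertex $(p,t)$ with $p\ne\tout$ may \emph{resign}, that is, take a single edge to $(\tout,t)$. The only option at $(\tout,ta)$ is an edge to $(\tout,t)$, and the only option at $(\tout,\eps)$ is empty.

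A \emph{certificate} chooses an option at every vertex so that there is no infinite path of pointers. Its \emph{value} is the least cost of a path from $(\tin,\eps)$ to $(\tout,\eps)$, with $\min\emptyset=\infty$.

\begin{lemma}\label{lem:value}
For $r\ge1$, we have $N_r\ne N_\infty$ if and only if some certificate has value at least $r$.
\end{lemma}
\begin{proof}
(If) Let $\delta(v)$ be the least cost of a path from $v$ to $(\tout,\eps)$. We show by induction on $j$ that $\delta(\circ,t)\ge j$ implies $t\in N_j$. This is trivial for $j=0$. For $j\ge1$, the core vertices with $\delta\ge j$ do not resign, and by the induction hypothesis they form an $N_{j-1}$-witness. If $(\circ,t)$ is among them, then also $t\in N_{j-1}$, and Lemma~\ref{lem:witness} gives $t\in N_j$. The pointer path from $(\tin,\eps)$ is finite and does not end by resigning. It thus leads to some $(\circ,t_0)$ with $t_0\notin N_\infty$ and $\delta(\circ,t_0)\ge r$. Hence $t_0\in N_r\setminus N_\infty$.

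(Only if) Let $t_0\in N_r\setminus N_\infty$. The \emph{level} of a core vertex is the largest $j\in\{1,\dots,r\}$ such that it belongs to $V(N_{j-1})$, or $0$ if there is none. At a vertex of level $j\ge1$, use the option of the witness $V(N_{j-1})$. Let the vertices of type $\tin$ along $t_0$ lead to $(\circ,t_0)$. All remaining vertices of types other than $\tout$ resign.

From a vertex of positive level, an edge of cost $0$ does not decrease the level, and an edge of cost $1$ decreases it by at most one. An infinite pointer path would eventually have constant level, which is impossible in a witness. So we have a certificate. Its value is at least $r$, because $(\circ,t_0)$ has level $r$ and a core vertex resigns only at level $0$.
\qed\end{proof}

\paragraph{Threads}
Fix a certificate. The \emph{local graph} at $t$ has the vertices $(p,t)$ and $(p,ta)$, for $p\in\cP$ and $a\in\Sigma_k$. Their number is $\kappa=|\cP|(|\Sigma_k|+1)$. Its \emph{real} edges are the edges of the certificate between these vertices that have at least one end at the node $t$. It also has a \emph{virtual} edge from $(p,ta)$ to $(q,ta)$ for all $a$ and all $p\ne q$. A \emph{local path for} $(p,q)$ is a simple path from $(p,t)$ to $(q,t)$ in this graph.

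An \emph{annotation} assigns to each node $t$ sets $Z_t,F_t\subseteq\cP^2$ and a set of \emph{transitions} $\Delta_t\subseteq\cP^2\times\Sigma_k\times\{0,1\}\times\cP^2$. A real edge is \emph{charged} if it has cost $1$. A virtual edge from $(p,ta)$ to $(q,ta)$ is charged if $(p,q)\notin Z_{ta}$. We require the following at every node $t$.
\begin{enumerate}
\item[(A1)] If some local path for $(p,q)$ has no charged edge, then $(p,q)\in Z_t$.
\item[(A2)] If $(p,q)\notin F_t$, then for every local path for $(p,q)$ there are a virtual edge on it, from $(p',ta)$ to $(q',ta)$, and a transition $((p,q),a,b,(p',q'))\in\Delta_t$ such that $b=0$ or another edge of the path is charged.
\end{enumerate}
A \emph{thread} starts at the node $\eps$ in the state $(\tin,\tout)$. From the state $\pi\in\cP^2$ at $t$, it may pass to the state $\pi'$ at $ta$, at cost $b$, if $(\pi,a,b,\pi')\in\Delta_t$. A finite thread is \emph{terminal} if it ends at a node $t$ in a state of $F_t$.

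\begin{lemma}\label{lem:threads}
(i) If a certificate has an annotation whose terminal threads all cost at least $j$, then its value is at least $j$. (ii) If its value is at least $\kappa^j$, then it has such an annotation.
\end{lemma}
\begin{proof}
Consider a simple path of the certificate from $(p,t)$ to $(q,t)$ within the subtree $t\Sigma_k^*$. Replace each maximal segment of positive length within a subtree $ta\Sigma_k^*$ by the virtual edge with the same ends. The result is a local path, and the replaced segments are shorter than the original path.

(i) By (A1) and induction on the length, if the original path has cost $0$, then $(p,q)\in Z_t$. Hence every charged edge of the local path stands for a part of positive cost. We claim that a sequence of transitions, whose cost is at most that of the original path, leads from $(p,q)$ at $t$ to a state of $F_{t'}$ at some node $t'$. If $(p,q)\in F_t$, take the empty sequence. Otherwise, (A2) gives a transition of cost $b$ to the ends of a replaced segment whose cost is smaller than that of the path by at least $b$. Induction on the length proves the claim. Now apply it to a cheapest simple path from $(\tin,\eps)$ to $(\tout,\eps)$, if there is one.

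(ii) Let $d_t(p,q)$ be the least cost of a path from $(p,t)$ to $(q,t)$ within $t\Sigma_k^*$. Weight real edges by their costs and virtual edges by $d_{ta}$. Every local path for $(p,q)$ then has weight at least $d_t(p,q)$. Let $Z_t$ be defined by $d_t=0$ and $F_t$ by $d_t<\kappa$. Then (A1) holds, and the charged edges are those of positive weight.

For each $(p,q)\notin F_t$ and each local path for it, take a heaviest edge. The path has fewer than $\kappa$ edges, so this edge has weight greater than $1$ and is virtual. Put the corresponding transition into $\Delta_t$, with $b=1$ exactly if another edge of the path is charged. Then (A2) holds, and every transition satisfies $d_{ta}(p',q')\ge\kappa^{-b}d_t(p,q)$. A terminal thread of cost $j'$ therefore gives $\kappa>\kappa^{j-j'}$, that is, $j'\ge j$.
\qed\end{proof}

\paragraph{The games}
Prover and Refuter descend along a branch of $\Sigma_k^*$. Prover begins by choosing the options at the root and the set $Z_\eps$. At the current node $t$, she chooses $F_t$ and $\Delta_t$, and for all children $ta$ the options and the sets $Z_{ta}$. She must respect (A1) and (A2) at $t$, and she may never create a cycle of pointers within a node. If she cannot move, she loses. Refuter then chooses $a\in\Sigma_k$, and the play continues at $ta$.

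The available moves depend only on the last letter of $t$, if any, the state of $\mathcal D$ after $t$, the options at $t$ described relative to $t$, and $Z_t$. Thus the arena is finite and can be constructed in time $2^{\poly(\nu)}$.

An infinite play is \emph{proper} if no pointer path descends forever along its branch. In the game $\cG_j$, where $j\ge1$, Prover wins the proper plays that have no terminal thread of cost less than $j$. This condition is $\omega$-regular, so $\cG_j$ is determined.

A pointer path consists only of pairs, only of triples, or only of vertices of type $\tin$. In the first case it never descends, and in the other two it never ascends. Hence an infinite pointer path either ends in a cycle within one node or descends forever along one branch. Since a strategy of Prover is a labeling of the tree, we obtain:
\begin{equation}\label{eq:games}
\text{Prover wins $\cG_j$ if and only if some annotated certificate has no terminal thread of cost less than $j$.}
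\end{equation}

The game $\cG$ removes the parameter $j$, following the idea of~\cite{Boj}. Together with $a$, Refuter now \emph{selects} some of the transitions of $\Delta_t$ with the letter $a$. A thread is selected if all its transitions are. The position also stores the set of states reached at the current node by selected threads. Prover loses immediately if this set meets the set $F_t$ that she chooses. She wins an infinite play if and only if it is proper or has a selected thread of infinite cost.

We turn $\cG$ into a parity game. Properness is recognized by a deterministic B\"uchi automaton with $2^{O(\nu)}$ states, by the breakpoint construction~\cite{MH}. The automaton follows the pointer paths from all vertices of some node. When all of them have ended or left the branch, it visits an accepting state and restarts at the current node. This is correct because each vertex has at most one pointer. A selected thread of infinite cost is guessed by a nondeterministic B\"uchi automaton with $O(\nu^2)$ states, which we determinize by Lemma~\ref{aux:parity}. We take the product of both automata with the arena, and give the accepting states of the first a dominant priority favorable to Prover. The resulting parity game has $\mu=2^{\poly(\nu)}$ vertices and $O(\nu^2)$ priorities. It can be constructed and solved in time $2^{\poly(\nu)}$.

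\begin{lemma}\label{lem:games}
(i) If Refuter wins some $\cG_j$, then he wins $\cG$. (ii) If he wins $\cG$, then he wins $\cG_J$ for $J=\mu\nu^2+1$.
\end{lemma}
\begin{proof}
(i) Refuter chooses the letters by his strategy for $\cG_j$. Let $\gamma_t(\pi)$ be the least cost of a thread that reaches $\pi$ at $t$. He selects $(\pi,a,b,\pi')$ exactly if $\gamma_{ta}(\pi')=\gamma_t(\pi)+b<j$. Then all selected threads cost less than $j$, and every state with $\gamma_t(\pi)<j$ is reached by a selected thread. If the play of $\cG$ is infinite, it therefore has no terminal thread of cost less than $j$. Since Refuter wins $\cG_j$, the play is not proper. It has no selected thread of infinite cost, so he wins it in $\cG$.

(ii) Fix a positional winning strategy of Refuter in the parity game. As long as a play consistent with it lasts, all selected threads cost less than $J$. Otherwise, two transitions of cost $1$ of a selected thread would start in the same state of $\cP^2$, at moments when the play is at the same vertex of the parity game. Prover could repeat her moves between these moments forever. This would give an infinite play with a selected thread of infinite cost, a contradiction.

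Refuter uses the same strategy in $\cG_J$, and continues arbitrarily if the play of $\cG$ ends. If it ends, then either Prover cannot move or there is a terminal thread of cost less than $J$. If it does not end, it is not proper. In each case he wins.
\qed\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
By Proposition~\ref{prop:rounds}(iv), we have to characterize $\rho<\infty$. If $\rho<\infty$, then $N_\rho=N_\infty$. By Lemma~\ref{lem:value}, no certificate has value at least $\rho$. By Lemma~\ref{lem:threads}(i) and~\eqref{eq:games}, Refuter wins $\cG_\rho$. Hence he wins $\cG$, by Lemma~\ref{lem:games}(i).

If Refuter wins $\cG$, then he wins $\cG_J$. By~\eqref{eq:games} and Lemma~\ref{lem:threads}(ii), no certificate has value at least $\kappa^J$. Lemma~\ref{lem:value} gives $N_{\kappa^J}=N_\infty$, so
\[
 \rho\le\kappa^J+1\le2^{2^{\poly(\nu)}}.
\]
The winner of $\cG$ is found in time $2^{\poly(\nu)}$. Substituting $\nu=O(n)$ and $\nu=2^{O(n)}$ gives (i) and (ii).
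\qed\end{proof}

\subsection{Lower bounds and the general case}
We show that the bounds of Theorem~\ref{thm:main} have the right number of exponentials, and that its assumption $\Sigma_k\subseteq\Sigma_o$ cannot be dropped. The first lemma lets us construct instances without making them standard.

\begin{lemma}\label{lem:standard}
An instance with $m=2$ and nonempty prefix-closed $K_1$ and $K_2$ can be transformed in polynomial time into a standard instance with the same operators $\Phi_i$. Only private observable events are added.
\end{lemma}
\begin{proof}
Add private observable events $c_i$ and $u_i$, the first controllable and the second uncontrollable. Put $K_i'=K_i\cup c_i\Sigma_k^*$ and $L_i'=L_i\cup c_i\Sigma_k^*\cup\{c_iu_i\}$. Let $G_i$ generate and mark $L_i'$. Then $G_k=P_k(G_1)\parallel P_k(G_2)$ generates and marks $\Sigma_k^*$, and $P_{i+k}(K_1'\parallel K_2')=K_i'$ by Lemma~\ref{aux:proj}. So the new instance is standard. No controllable sublanguage of $K_i'$ contains a word starting with $c_i$. For sublanguages of $K_i$, admissibility for $L_i$ and for $L_i'$ coincide, because $c_i$ is controllable and observable.
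\qed\end{proof}

In the constructions below, events in square brackets are private, controllable, and observable. The events $\tau_j$ are private and uncontrollable, and all coordinator events are uncontrollable. Each component has its own copies of the private events.

Let $\Gamma\subseteq\Sigma_k$. A \emph{bundle} $\beta=(U,B)$ consists of a language $U\subseteq\Gamma^*$ and a finite nonempty set $B\subseteq\Gamma^*(\Sigma_k\setminus\Gamma)$. The language $U$ is presented as $g(\bigcap_jL_m(\mathcal C_j))$, where the $\mathcal C_j$ are complete deterministic automata over an alphabet $\Lambda$, and the morphism $g$ maps $\Lambda$ to $\Gamma\cup\{\eps\}$.

\begin{lemma}\label{lem:bundles}
Given finitely many bundles, one of which has $U=\Gamma^*$, one can construct in polynomial time a component with prefix-closed $K_i$ and observable coordinator events such that, for all $N\supseteq\Gamma^*$,
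\[
 P_k(\Phi_i(N))=\Gamma^*\cup\bigcup\{wB\mid (U,B)\text{ is a bundle},\ w\in U,\ wB\subseteq N\}.
\]
If every $U$ is presented by a single automaton, all events can be made observable.
\end{lemma}
\begin{proof}
For each bundle, let $h(\lambda)=[\lambda]\,g(\lambda)$ for $\lambda\in\Lambda$. Let $L_i$ be the prefix closure of the union of the languages
\[
 [\beta]\,\tau_j\,h(\Lambda^*)\,[\mathrm{end}]\,B,
\]
over all bundles $\beta=(U,B)$ and their automata $\mathcal C_j$. Obtain $K_i$ by deleting all words with a prefix $[\beta]\tau_jh(z)[\mathrm{end}]$ such that $\mathcal C_j$ rejects $z$. The events $\tau_j$ are unobservable, unless every bundle has only one automaton.

Suppose that the closure of an admissible sublanguage of $K_i\parallel N$ contains $[\beta]\tau_jh(z)[\mathrm{end}]$. By normality, all automata of $\beta$ accept $z$. By controllability, $g(z)B\subseteq N$. Conversely, enabling $[\mathrm{end}]$ in exactly these cases and disabling nothing else yields an admissible sublanguage of $K_i\parallel N$. This language is thus $\Phi_i(N)$, and its projection is as stated.
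\qed\end{proof}

\begin{theorem}\label{thm:lower}
Problem~\ref{problem} is EXPTIME-complete for $\Sigma_o=\Sigma$ and 2EXPTIME-complete for $\Sigma_k\subseteq\Sigma_o$. For some $c>0$ and infinitely many $n$, there are instances of size $n$ of these two kinds with
\[
 2^{2^{n^c}}\le\rho<\infty
 \qquad\text{and}\qquad
 2^{2^{2^{n^c}}}\le\rho<\infty,
\]
respectively. All lower bounds hold for standard instances.
\end{theorem}
\begin{proof}
The upper bounds are those of Theorem~\ref{thm:main}. For the lower bounds, we make the rounds carry out derivations on a computation tree.

\emph{The tree.} Consider an alternating Turing machine and an input. Assume that all computations halt and that each nonhalting configuration has two successors, numbered $0$ and $1$. Write configurations as words of length $D=2^\ell-2$, with end markers and with the state recorded in the scanned cell. Encode a computation path as
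\[
 C_0\,s_0\,b_1\,C_1\,s_1\,b_2\,C_2\,s_2\cdots.
\]
Here $C_0$ is the initial configuration, $C_j$ is the successor number $b_j$ of $C_{j-1}$, and $s_j\in\{\wedge,\vee,\top,\bot\}$ says whether $C_j$ is universal, existential, accepting, or rejecting. The letters $0,1,\wedge,\vee,\top,\bot$ do not occur in configurations. Let $T\subseteq\Gamma^*$ be the finite set of prefixes of the encodings. A node $w\in T$ has the children $w0$ and $w1$ if it ends in $\wedge$ or $\vee$, no child if it ends in $\top$ or $\bot$, and one child otherwise.

A word lies outside $T$ exactly if it has one of the following errors: a deviation from $C_0$ or from the block format, a wrong $s_j$, a letter after $\top$ or $\bot$, or a letter of $C_j$ different from the one determined by $b_j$ and the three letters around the position $2^\ell$ places earlier. A nondeterministic automaton with polynomially many states can guess and verify an error using an $\ell$-bit counter, which it can reset, increment modulo $2^\ell$, and compare with constants.

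If $D$ is polynomial, put the counter into the state. The accepting runs are then recognized by a single deterministic automaton, and $g$ maps a transition to its input letter. If $D$ is exponential, write after each transition of the run the $\ell$ bits of the new counter value, and let $g$ erase them. One automaton checks the format, the states, and the comparisons. For each $j\le\ell$, another automaton checks the updates of bit $j$, for which it remembers the old bit and whether all lower bits were $1$. In both cases, $\Gamma^*\setminus T$ has a presentation of polynomial size.

\emph{The derivations.} A \emph{fact} is a word $wq$ with $w\in\Gamma^*$ and $q\in A=\{\mathsf{ok},\mathsf{root},\mathsf{go},\mathsf{done},\mathsf{acc},\mathsf{run}\}$. The \emph{axioms} are the fact $\mathsf{root}$ and the facts $w\f{ok}$ with $w\in T$. A rule $v_1q_1,\dots,v_lq_l\vdash vq$ derives $wvq$ from the premises $wv_1q_1,\dots,wv_lq_l$, for any $w\in\Gamma^*$. With $a\in\Gamma$, the rules are
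\[
\begin{array}{ll@{\qquad\qquad}ll}
\mathsf{root}\vdash\mathsf{go} & & \top\f{ok}\vdash\top\f{acc} &\\
\mathsf{go},\ a\f{ok}\vdash a\f{go} & (a\ne1) & a\f{acc}\vdash\mathsf{acc} & (a\ne0,1)\\
0\f{done}\vdash1\f{go} & & {\wedge}0\f{acc},\ {\wedge}1\f{acc}\vdash{\wedge}\f{acc} &\\
a\f{go}\vdash a\f{done} & (a=\top,\bot) & {\vee}a\f{acc}\vdash{\vee}\f{acc} & (a=0,1)\\
a\f{done}\vdash\mathsf{done} & (a\ne0) & \mathsf{root},\ \mathsf{acc}\vdash\mathsf{run} &\\
 & & \mathsf{run}\vdash0\f{run}. &
\end{array}
\]
The \emph{height} of a derivable fact is the least height of its derivation trees, axioms having height $0$. Only finitely many facts have a given height.

Every derivable fact $wq$ with $q\ne\mathsf{run}$ has $w\in T$. The fact $\mathsf{acc}$ is derivable if and only if the machine accepts. Hence infinitely many facts are derivable if and only if the machine accepts. The rules on the left perform a depth-first traversal of $T$, in which each fact $w\f{go}$ or $w\f{done}$ after the first can only be derived using the preceding one. So the fact $\mathsf{done}$ is derivable and has height at least $|T|$.

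\emph{The instance.} Let $\Theta$ be the set of rules, let $\Theta_q$ consist of those whose conclusion ends in $q$, and put $\Sigma_k=\Gamma\cup A\cup\Theta$. Apply Lemma~\ref{lem:bundles} to the following bundles.
\begin{itemize}
\item Component 1 has $(\Gamma^*,\{q\})$ for each $q\in A$. For each rule $\theta=(v_1q_1,\dots,v_lq_l\vdash vq)$, it has $(\Gamma^*\setminus\Gamma^*v,\{\theta\})$ and $(\Gamma^*,\{v\theta,v_jq_j\})$, for $j=1,\dots,l$.
\item Component 2 has $(\Gamma^*,\{\theta\})$ for each $\theta\in\Theta$, and $(U_q,\{q\}\cup\Theta_q)$ for each $q\in A$. Here $U_{\mathsf{ok}}=\Gamma^*\setminus T$, $U_{\mathsf{root}}=\Gamma^*\setminus\{\eps\}$, and $U_q=\Gamma^*$ otherwise.
\end{itemize}
Then $N_1$ is $\Gamma^*\cup\Gamma^*(A\cup\Theta)$ without the axioms. In each later round, component 1 removes exactly the words $wv\theta$ all of whose premises $wv_jq_j$ have been removed. Component 2 removes exactly the facts $wq$ for which some $w\theta$ with $\theta\in\Theta_q$ has been removed. By induction, a fact of height $j$ is removed in round $2j+1$, and no other fact is ever removed.

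If the machine accepts, the heights are unbounded, and $\rho=\infty$ by Proposition~\ref{prop:rounds}(iii). If it rejects, only finitely many words are removed from $N_1$, and $|T|\le\rho<\infty$. The hardness claims now follow from Lemmata~\ref{lem:standard} and~\ref{aux:alt}, since both classes are closed under complement.

For the bounds on $\rho$, take a machine that runs a binary counter through all values fitting on its tape and then rejects, with two equal successors in each step. Then $|T|\ge2^{2^{\Omega(D)}}$. The size of the instance is polynomial in $D$ under full observation, and polynomial in $\ell$ with unobservable private events.
\qed\end{proof}

\begin{theorem}\label{thm:undec}
If coordinator events may be unobservable, Problem~\ref{problem} is undecidable, even for standard instances. Consequently, no computable function of $n$ bounds the finite values of $\rho$.
\end{theorem}
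\begin{proof}
Present a deterministic Turing machine as a finite set of string rewriting rules $x\to y$ over $\Gamma$, with initial configuration $z_0$. Add a new letter $\#$ to $\Gamma$, and add the rule $\#\to\eps$. Let $\Sigma_k=\Gamma\cup\{q_1,q_2\}$. These events, $\tau_1$, and $\tau_2$ are unobservable. Put $h(a)=[a]a$ for $a\in\Gamma$. For $i=1,2$, let $K_i=L_i$ be the prefix closure of the union of
\[
 \tau_1h(\Gamma^*)\,[x,y]\,x\,h(\Gamma^*)\,[\mathrm{end}]\,q_i,\qquad
 \tau_2h(\Gamma^*)\,[x,y]\,y\,h(\Gamma^*)\,[\mathrm{end}]\,q_{3-i},\qquad
 [\mathrm{free}]\,h(\Gamma^*)\,[\mathrm{end}]\,q_{3-i},
\]
over all rules $x\to y$. Add the prefixes of $z_0q_1$ to $K_2$ and $L_2$.

The word $z_0q_1$ is uncontrollable, so $\Phi_2(N)=\emptyset$ if $z_0q_1\notin N$. Now let $N\supseteq\Gamma^*\cup\{z_0q_1\}$. Only $[\mathrm{end}]$ ever has to be disabled. Each word of the first form has the same observation as exactly one word of the second form, and conversely. Their projections are $zq_i$ and $z'q_{3-i}$, where $z$ rewrites to $z'$ in one step. By normality, they are kept or removed together. Hence
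\[
 P_k(\Phi_i(N))=\Gamma^*\cup(N\cap\Gamma^*q_{3-i})\cup\{zq_i\in N\mid z'q_{3-i}\in N\text{ for some one-step rewriting $z'$ of $z$}\}.
\]
By induction, as long as $z_0q_1\in N_{r-1}$, we have $zq_i\in N_r$ exactly if $r$ consecutive rewriting steps are possible from $z$. If the machine halts, then $z_0q_1$ is eventually removed, the next language is empty, and $\rho<\infty$. Otherwise $\#^rq_1\in N_r\setminus N_{r+1}$ for every $r$, and $\rho=\infty$. Lemma~\ref{lem:standard} makes the instance standard. Finally, a computable bound would let us decide the problem by running Algorithm~\ref{alg}.
\qed\end{proof}

\subsection{An example}
Let all events be observable, $\Sigma_k=\{a,b,c,d\}$, and $\Sigma_u=\Sigma_k\cup\{u\}$. Let $G_1$ and $G_2$ generate and mark
\[
 L_1=\overline{\{x_1a,\ x_1b,\ x_2c,\ x_3d\}}
 \qquad\text{and}\qquad
 L_2=\overline{\{y_1u,\ y_1a,\ y_2b,\ y_2c,\ y_3d\}}.
\]
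The specification forbids $u$, that is, $K_1=L_1$ and $K_2=L_2\setminus\{y_1u\}$. The instance is standard, with $L(G_k)=\{\eps,a,b,c,d\}$.

The first round disables $y_1$ and gives $N_1=\{\eps,b,c,d\}$. This language is not controllable with respect to $L(G_k)$, so \cite[Theorem~13]{KMS} does not apply. Its supremal controllable sublanguage is empty, and hence so is the language produced by~\cite[Theorem~16]{KMS}.

The next three rounds disable $x_1$, $y_2$, and $x_2$, in this order. They give $N_2=\{\eps,c,d\}$ and $N_3=N_4=\{\eps,d\}$. Thus $\rho=4$, and Algorithm~\ref{alg} returns $\supcCN=\overline{\{x_3d\}}\parallel\overline{\{y_3d\}}$.

\section{Conclusion}\label{sec:concl}
For observable coordinator events, we have characterized the instances in which local syntheses and exchanges of projections yield the supremal conditionally controllable and conditionally normal sublanguage. The characterization needs neither hypothesis of~\cite[Theorem~13]{KMS}. We have determined the complexity of checking it, and the worst-case finite number of rounds up to a polynomial in the top exponent.

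With unobservable coordinator events, Algorithm~\ref{alg} remains correct and stops whenever a successful distributed computation exists. By Theorem~\ref{thm:undec}, however, no decidable condition describes exactly when this happens.

\appendix
\section{Auxiliary results}
The following known results are used above.

\begin{lemma}[cf.~\cite{KMS}]\label{aux:proj}
Let $Y_i\subseteq\Sigma_{i+k}^*$ for $i=1,\dots,m$, and let $N=\bigcap_iP_k(Y_i)$. Then $P_k({\parallel_j}Y_j)=N$ and $P_{i+k}({\parallel_j}Y_j)=Y_i\parallel N$.
\end{lemma}
\begin{proof}
The private alphabets are disjoint. Hence words $s_i\in\Sigma_{i+k}^*$ are the projections of one word over $\Sigma$ if and only if all $P_k(s_i)$ are equal.
\qed\end{proof}

\begin{lemma}[\cite{Zie,Pit}]\label{aux:parity}
Parity games with finitely many priorities, on finite or countable graphs, are determined, and each player has one positional strategy that wins from his or her whole winning region. A game with $\mu$ vertices and $d$ priorities can be solved in time $\mu^{O(d)}$. A nondeterministic B\"uchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ priorities, constructible in time polynomial in this bound and the size of the alphabet.
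\end{lemma}

\begin{lemma}[\cite{Cachat,Serre}]\label{aux:push}
In a pushdown game with a B\"uchi condition on the control states, the stack contents that are winning for a given player from a given control state are recognized by an alternating finite automaton that reads the stack from the top. The automaton has polynomially many states and can be constructed in exponential time.
\end{lemma}

\begin{lemma}[\cite{CKS}]\label{aux:alt}
Alternating Turing machines with polynomial space accept exactly the languages in EXPTIME, and those with exponential space accept exactly the languages in 2EXPTIME. All their computations may be assumed to halt.
\end{lemma}

\end{document}
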